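# Reconfiguration Networks: A Short Proof of Universality and Its Exact Range

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Kratsios and Hyndman (2021) states that invertible reconfiguration networks approximate every orientation-preserving homeomorphism of $\mathbb{R}^d$ uniformly on compact sets, for every $d\ge 1$. We show that, with the architecture as they define it, this holds exactly when $d\notin\{1,4\}$, and we give a short proof in all of those dimensions. The proof rests on one cancellation: two opposite localized rotations about different pivots compose, to first order, into a localized translation. For smooth targets it uses only calculus, and classical smoothing of homeomorphisms then gives the general case. If each layer's pivot is required to equal its centre, the theorem fails in every dimension. For $d\neq4$, our argument restores it once the activation parameter may be negative.

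## 1. Introduction

A feature map should make a learning problem easier without discarding information. The Non-Euclidean Upgrading (NEU) meta-algorithm of Kratsios and Hyndman (2021), henceforth KH, draws its feature maps from a class $\Phi_{\star:d}$ of *reconfiguration networks*. Their layers apply position-dependent rotations to $\mathbb{R}^d$.

Let $\mathscr{H}(\mathbb{R}^d)$ denote the orientation-preserving homeomorphisms of $\mathbb{R}^d$. Call a class of maps *universal in* $\mathscr{H}(\mathbb{R}^d)$ if, for every $\phi\in\mathscr{H}(\mathbb{R}^d)$, every non-empty compact $K\subseteq\mathbb{R}^d$, and every $\epsilon>0$, it has a member $\phi^\epsilon$ such that:

- **(U-i)** $\sup_{x\in K}\|\phi(x)-\phi^\epsilon(x)\|<\epsilon$;
- **(U-ii)** $\phi^\epsilon\in\mathscr{H}(\mathbb{R}^d)$.

The main theorem of KH (Section 3.1) asserts that $\Phi_{\star:d}$ is universal for all $d\geq1$. That statement cannot be proved in full, because it is false for $d=1$ and $d=4$. We disprove those two cases and prove all the others, with no added hypothesis on the target.

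The only earlier argument we know is that of KH. It fragments the target, moves points one at a time along paths avoiding the points already placed, and passes to a limit by the inductive convergence criterion. All of the layers it constructs preserve volume, so it cannot reach even the target $x\mapsto x/2$. Our proof needs no fragmentation, interpolation, or infinite composition. We differentiate a single layer at the identity and observe that the resulting vector fields span a dense subspace.

Passing from vector fields to diffeomorphisms is an established method; see Agrachev and Caponigro (2009), Teshima et al. (2020), and Agrachev and Sarychev (2022). The closest result is Duan and Cai (2023, Theorem 1): compositions of flows of a symmetric Lipschitz family with dense span approximate all orientation-preserving diffeomorphisms. Cai and Tai (2026, Lemmas 3.3 and 3.4) use cones of vector fields, mollification, and a volume obstruction in the same setting.

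We prove the version of this principle that we need from scratch. Working directly with layers replaces the usual splitting and discretization estimates by one scalar inequality. What is new is the cancellation, its application to this architecture, and the determination of when the theorem holds.

### Outline of the Paper

Section 2 gives the background and the architecture. Section 3 states the results, and Section 4 concludes. Proofs follow the references. The proof of universality occupies Sections 5.1 and 5.2 and does not depend on anything after them. No result of KH is used.

### Notation

We write $B$ for the closed unit ball of $\mathbb{R}^d$, $B^\circ$ for its interior, $\mu$ for Lebesgue measure, and $s_+\triangleq\max\{s,0\}$. The symbol $\bullet$ denotes componentwise application. The orientation-preserving $C^\infty$ diffeomorphisms of $\mathbb{R}^d$ are denoted by $\operatorname{Diff}^+(\mathbb{R}^d)$.

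## 2. Preliminaries

### 2.1 Background

#### 2.1.1 Continuous Functions

Put $\|f\|_K\triangleq\sup_{x\in K}\|f(x)\|$. Limits and closures of maps refer to uniform convergence on compact sets. Composition in $C(\mathbb{R}^d,\mathbb{R}^d)$ is continuous for this topology.

**Fact A (Mollification).** *Let $k\in C(\mathbb{R}^n,\mathbb{R})$ be non-negative with $0<\int k<\infty$. The functions $x\mapsto k(\lambda(x-c))$, for $\lambda>0$ and $c\in\mathbb{R}^n$, span a dense subspace of $C(\mathbb{R}^n,\mathbb{R})$.*

Indeed, a compactly supported continuous $h$ is the uniform limit of $\lambda^n(\int k)^{-1}\int h(c)\,k(\lambda(x-c))\,dc$ as $\lambda\to\infty$. Each of these integrals is a limit of its Riemann sums, uniformly for $x$ in compact sets.

#### 2.1.2 Orientation-Preserving Homeomorphisms

Our positive results use one deep theorem of classical topology, and only for targets that are not smooth.

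**Fact B (Smoothing).** *If $d\neq4$, every member of $\mathscr{H}(\mathbb{R}^d)$ is a limit of members of $\operatorname{Diff}^+(\mathbb{R}^d)$.*

For $d\le3$ this is in Munkres (1960). For $d\ge5$, Kirby (1969) proved that orientation-preserving homeomorphisms are stable. Connell (1963) approximated stable homeomorphisms by diffeomorphisms for $d\ge7$, and Bing extended this to $d\ge5$; see Rushing (1973, Section 4.11) and Müller (2014, Section 4). Sufficiently close approximants preserve orientation, by homotopy invariance of the degree.

### 2.2 Reconfiguration Networks

We recall Definitions 2.1 and 2.2 of KH. Identify the space $\mathfrak{so}_d$ of skew-symmetric matrices with $\mathbb{R}^{d(d-1)/2}$. A *reconfiguration unit* with *centre* $c\in\mathbb{R}^d$ is the rotation-valued map

$$
A(x)=\exp\big(M(\|x-c\|^2)\big),\qquad M(z)=N_1(z)+N_2(z)\,(\eta^2-z^2)_+^{1/8}.
$$

Here $\eta>0$, and $N_1,N_2:\mathbb{R}\to\mathfrak{so}_d$ are ReLU networks with one hidden layer of width $d(d-1)/2$. We have corrected the sign under the root so that it is real. Our constructions set $N_2=0$ and use only

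$$
M(z)=(az+a')_+\,S,\qquad a,a'\in\mathbb{R},\quad S\in\mathfrak{so}_d. \tag{1}
$$

A *layer* is a map

$$
x\mapsto\sigma_\alpha\bullet\big(A(x)(x-p)\big)+b,\qquad \sigma_\alpha(s)\triangleq s+\tanh(\alpha s), \tag{2}
$$

where $A$ is a unit, $p,b\in\mathbb{R}^d$, and $\alpha\ge0$. We call $p$ the *pivot*; KH denote it by $c_n$. The class $\Phi_{\star:d}$ consists of all finite compositions of layers.

**Remark (Centres and Pivots).** The definition in KH imposes no relation between $p$ and $c$, and we follow it. Layers then need not be injective, so (U-ii) requires proof. The appendix of KH computes with $p=c$. We call such layers, and networks built from them, *centred*. Theorems 2(a) and 3 address this narrower reading.

## 3. Main Results

### 3.1 Universal Orientation-Preserving Homeomorphisms

**Theorem 1 (Universality of Reconfiguration Networks).** *Let $d\ge2$ and $d\ne4$. Then $\Phi_{\star:d}$ is universal in $\mathscr{H}(\mathbb{R}^d)$. Each layer of the approximating network may be taken to have $\alpha=0$ and to be a homeomorphism equal to the identity outside a ball. For targets in $\operatorname{Diff}^+(\mathbb{R}^d)$, the same conclusions also hold when $d=4$.*

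Neither excluded dimension can be recovered, and the pivots cannot be tied to the centres.

**Theorem 2 (Sharpness).**

*(a) For every $d\ge1$, every centred $g\in\Phi_{\star:d}$ satisfies $\sup_{x\in B}\|g(x)-x/2\|\ge1/2$. When $d=1$, this holds for every $g\in\Phi_{\star:1}$.*

*(b) The class $\Phi_{\star:4}$ is not universal in $\mathscr{H}(\mathbb{R}^4)$.*

**Remark (The Role of Smoothing).** Fact B says nothing about networks, and every property of networks that we need is proved below. Theorem 2(b) shows that any proof of Theorem 1 must distinguish dimension four from its neighbours. More precisely, Lemma 8 shows that universality itself implies that every open subset of $\mathbb{R}^d$ homeomorphic to $\mathbb{R}^d$ is piecewise-linearly homeomorphic to it. The argument of KH also invokes Kirby's theorem.

### 3.2 Universality of Centred Networks

The obstruction in Theorem 2(a) is that $\sigma_\alpha$ cannot contract when $\alpha\geq0$. Let $\Psi_d$ be the class of centred networks in which $\alpha$ ranges over $(-1,\infty)$.

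**Theorem 3 (Centred Networks with Signed Activation Parameters).** *For all $d\geq 1$ we have $\Psi_d\subseteq\mathscr{H}(\mathbb{R}^d)$ and $\operatorname{Diff}^+(\mathbb{R}^d)\subseteq\overline{\Psi_d}$. The class $\Psi_d$ is universal in $\mathscr{H}(\mathbb{R}^d)$ if and only if $d\neq4$.*

### 3.3 Universal Approximation via Topological Embeddings

KH apply their theorem to a shear of $\mathbb{R}^{d+D}$ in order to approximate continuous functions. That application remains valid in every dimension and under either reading of the architecture. It does not require Fact B.

**Corollary 4 (Approximation via Embeddings).** *Let $d,D\geq1$, let $f\in C(\mathbb{R}^d,\mathbb{R}^D)$, let $W$ be a $D\times d$ matrix, and let $P(x,y)\triangleq y$ on $\mathbb{R}^d\times\mathbb{R}^D$. For every non-empty compact $K\subseteq\mathbb{R}^d$ and every $\epsilon>0$, there is a centred $g\in\Phi_{\star:d+D}\cap\mathscr{H}(\mathbb{R}^{d+D})$ with*

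$$
\sup_{x\in K}\|f(x)-Pg(x,Wx)\|<\epsilon .
$$

*In particular, the feature map $x\mapsto g(x,Wx)$ is a topological embedding.*

## 4. Conclusion

For $d\ge2$, two reconfiguration layers can push a small ball in any direction, and this suffices to approximate every orientation-preserving diffeomorphism. Universality in $\mathscr{H}(\mathbb{R}^d)$ follows except in dimension four, where exotic smooth structures prevent it. Centred networks also need a way to contract volume. The embedding result used by NEU is unaffected by either obstruction. We have not examined the quantitative rates in KH.

## 5. Proofs

### 5.1 Technical Lemmas

Let $G\subseteq C(\mathbb{R}^d,\mathbb{R}^d)$ contain the identity and be closed under composition. Its *tangent cone* $T(G)$ is the set of $v\in C(\mathbb{R}^d,\mathbb{R}^d)$ with the following property: for every compact $K$ there are $g_t\in G$ such that

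$$
g_t=\mathrm{id}+tv+o(t)\quad\text{uniformly on }K\text{ as }t\downarrow0 .
$$

The next three lemmas adapt standard ideas: the convex cones of geometric control theory (Jurdjevic and Kupka, 1981), the distance argument of Brezis (1970), and the linearizing isotopy in Milnor (1965, Section 6).

**Lemma 5 (The Tangent Cone).** *The set $T(G)$ is closed under non-negative multiples, sums, and limits. In particular, if it contains a family of fields and their negatives, it contains their closed linear span.*

*Proof.* For multiples, rescale $t$. For limits, note that replacing $v$ by $v'$ changes $t^{-1}\inf_{g\in G}\|g-\mathrm{id}-tv\|_K$ by at most $\|v-v'\|_K$. For sums, take $g_t=\mathrm{id}+tv+o(t)$ on $K$, and $h_t=\mathrm{id}+tw+o(t)$ on a compact neighbourhood of $K$. Since $w$ is uniformly continuous there,

$$
h_t\circ g_t=g_t+t\,w\circ g_t+o(t)=\mathrm{id}+t(v+w)+o(t)\quad\text{on }K. \qquad\blacksquare
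$$

A *smooth isotopy* is a family $(f_t)_{t\in[0,1]}$ of diffeomorphisms of $\mathbb{R}^d$, smooth in $(t,x)$, with $f_0=\mathrm{id}$. Its *velocity* $v_t\triangleq(\partial_tf_t)\circ f_t^{-1}$ is smooth in $(t,x)$ by the inverse function theorem.

**Lemma 6 (Following an Isotopy).** *If $v_t\in T(G)$ for every $t$, then $f_1\in\overline G$.*

*Proof.* Fix a compact $K$ and put $\rho(t)\triangleq\inf_{g\in G}\|g-f_t\|_K$. This function is continuous, and $\rho(0)=0$. Let $K'$ be a closed ball containing the $1$-neighbourhood of $\bigcup_tf_t(K)$. Let $L$ be a common Lipschitz constant of the fields $v_t$ on $K'$.

Suppose that $t<1$ and $\rho(t)<1$. Choose $h_s\in G$ with $h_s=\mathrm{id}+sv_t+o(s)$ on $K'$. We also have $f_{t+s}=f_t+s\,v_t\circ f_t+o(s)$ on $K$. Any $g\in G$ with $\|g-f_t\|_K<1$ maps $K$ into $K'$, so

$$
\|h_s\circ g-f_{t+s}\|_K\le(1+Ls)\|g-f_t\|_K+o(s),
$$

where the remainder does not depend on $g$. Taking the infimum gives

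$$
\rho(t+s)\le(1+Ls)\rho(t)+o(s). \tag{3}
$$

Fix $\epsilon\in(0,1)$ and put $\theta(t)\triangleq\epsilon e^{(L+1)(t-1)}$. Let $\tau$ be the largest $t\in[0,1]$ with $\rho(t)\le\theta(t)$. If $\tau<1$, then for small $s>0$, (3) yields

$$
\rho(\tau+s)\le\big(1+(L+1)s\big)\theta(\tau)\le\theta(\tau+s),
$$

contrary to the choice of $\tau$. Hence $\rho(1)\le\epsilon$. $\blacksquare$

**Lemma 7 (Reaching Every Diffeomorphism).** *If $T(G)=C(\mathbb{R}^d,\mathbb{R}^d)$, then $\operatorname{Diff}^+(\mathbb{R}^d)\subseteq\overline G$.*

*Proof.* Let $f\in\operatorname{Diff}^+(\mathbb{R}^d)$. Since $\det Df(0)>0$, there is a smooth path $J_t$ of invertible matrices from $J_0=I_d$ to $J_1=Df(0)$. Set

$$
f_t(x)\triangleq tf(0)+J_tJ_1^{-1}\int_0^1Df(stx)\,x\,ds .
$$

The integral equals $(f(tx)-f(0))/t$ for $t>0$, and $J_1x$ for $t=0$. Thus $(f_t)$ is a smooth isotopy ending at $f$, and Lemma 6 applies. $\blacksquare$

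### 5.2 Proof of Theorem 1

Let $d\ge2$. Consider the layers with $\alpha=0$ that are homeomorphisms equal to the identity outside a ball, and let $G$ consist of their finite compositions. Then $\mathrm{id}\in G\subseteq\Phi_{\star:d}\cap\mathscr{H}(\mathbb{R}^d)$.

Fix a bump $\beta(x)\triangleq(1-\lambda^2\|x-c\|^2)_+$, where $\lambda>0$ and $c\in\mathbb{R}^d$. For $S\in\mathfrak{so}_d$ and $p\in\mathbb{R}^d$, the map

$$
g_t(x)\triangleq\exp\big(t\beta(x)S\big)(x-p)+p
$$

is a layer, by (1) and (2). The difference $g_t-\mathrm{id}$ vanishes when $\|x-c\|\ge1/\lambda$. On the ball $\|x-c\|\le1/\lambda$ it is smooth, with derivative $O(t)$. It is therefore a contraction of $\mathbb{R}^d$ for small $t$, and Banach's fixed-point theorem shows that $g_t$ is then a homeomorphism. So $g_t\in G$ for small $t$, and differentiating at $t=0$ gives

$$
\beta(x)\,S(x-p)\in T(G)\qquad\text{for all }S\in\mathfrak{so}_d,\ p\in\mathbb{R}^d .
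$$

Given $w\in\mathbb{R}^d$, use $d\geq2$ to choose a unit vector $u\perp w$. Put $S\triangleq wu^\top-uw^\top$, so that $Su=w$. Adding the fields with parameters $(S,-u)$ and $(-S,0)$, we obtain from Lemma 5

$$
\beta(x)\,S(x+u)-\beta(x)\,Sx=\beta(x)\,w\in T(G).
$$

By Fact A, the fields $\beta w$ span a dense subspace. Hence $T(G)=C(\mathbb{R}^d,\mathbb{R}^d)$ by Lemma 5, and $\operatorname{Diff}^+(\mathbb{R}^d)\subseteq\overline G$ by Lemma 7. If $d\ne4$, Fact B gives $\mathscr{H}(\mathbb{R}^d)\subseteq\overline G$. $\blacksquare$

### 5.3 Proof of Theorem 2

#### 5.3.1 The Volume Obstruction

*Proof of Theorem 2(a).* The map $y\mapsto\exp(M(\|y\|^2))y$ rotates each sphere about the origin. It is a homeomorphism, whose inverse is obtained by replacing $M$ with $-M$. It preserves orientation, as one sees by scaling $M$ to $0$. It preserves $\mu$, by integration in polar coordinates.

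For $\alpha\ge0$, the map $\sigma_\alpha\bullet$ is a diffeomorphism with Jacobian determinant at least $1$. Every centred $g\in\Phi_{\star:d}$ therefore lies in $\mathscr{H}(\mathbb{R}^d)$ and satisfies $\mu(g(B))\ge\mu(B)$. If $\|g-\mathrm{id}/2\|_B<1/2$, then $g(B)$ lies in a ball of radius less than $1$, which is impossible.

When $d=1$ we have $\mathfrak{so}_1=\{0\}$ and $A\equiv1$, so every layer can be written as a centred one. $\blacksquare$

#### 5.3.2 The Four-Dimensional Obstruction

The failure of bi-Lipschitz approximation in dimension four goes back to Donaldson and Sullivan (1989). Reconfiguration networks need not be locally Lipschitz, because of the eighth root, so we use their subanalyticity instead.

Call a continuous map on a closed subset of Euclidean space *subanalytic* if its graph is subanalytic. Analytic maps and continuous semialgebraic maps on Euclidean spaces are subanalytic. The property is preserved by composition, restriction to closed balls, finite gluing, and inversion of embeddings of compact sets (Bierstone and Milman, 1988). Hence every member of $\Phi_{\star:d}$ or $\Psi_d$ is subanalytic.

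We use four published results. Below, PL means piecewise-linear.

1. The closure of each complementary component of a bicollared $(d-1)$-sphere in the $d$-sphere is a topological ball (Brown, 1960).
2. If a homeomorphism between two polyhedra has locally subanalytic graph, the polyhedra are PL homeomorphic (Shiota and Yokoi, 1984). Open subsets of $\mathbb{R}^d$ are polyhedra.
3. A smooth manifold with a smooth triangulation PL homeomorphic to $\mathbb{R}^d$ is diffeomorphic to $\mathbb{R}^d$ (Munkres, 1960).
4. Some open subset of $\mathbb{R}^4$ is homeomorphic but not diffeomorphic to $\mathbb{R}^4$. This follows from work of Casson, Freedman, and Donaldson; see DeMichelis and Freedman (1992).

**Lemma 8 (A Topological Consequence of Universality).** *Let $d\geq 2$, and suppose that every member of $\mathscr{H}(\mathbb{R}^d)$ is a limit of subanalytic homeomorphisms of $\mathbb{R}^d$. Then every open $U\subseteq\mathbb{R}^d$ homeomorphic to $\mathbb{R}^d$ is PL homeomorphic to $\mathbb{R}^d$.*

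*Proof.* Call a subanalytic embedding $B\to U$ a *cell*. Steps 2 and 3 carry out the monotone union argument of Brown (1961) with subanalytic maps.

**Step 1: Every compact $C\subseteq U$ lies in $g(B^\circ)$ for some cell $g$.** Take a homeomorphism $h:\mathbb{R}^d\to U$. After precomposing with a linear map, we may assume that $h$ preserves orientation and that $C\subseteq h(B^\circ)$.

The sphere $h(\partial B)$ is bicollared. By result 1, the complement of $h(B^\circ)$ in $\mathbb{R}^d\cup\{\infty\}$ is a ball, as is the complement of $B^\circ$. Regard both as cones with vertex $\infty$. Coning $h|_{\partial B}$ then extends $h|_B$ to some $\phi\in\mathscr{H}(\mathbb{R}^d)$.

Choose a subanalytic homeomorphism $g$ with

$$
\|g-\phi\|_B<\min\big\{\operatorname{dist}(h(B),\mathbb{R}^d\setminus U),\ \operatorname{dist}(C,h(\partial B))\big\}.
$$

Then $g(B)\subseteq U$. On $\partial B$, the straight-line homotopy from $\phi$ to $g$ avoids $C$. So $g|_{B^\circ}$ has degree $1$ at each point of $C$, and $C\subseteq g(B^\circ)$.

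**Step 2: Given a cell $e$, a number $a\in(0,1)$, and a compact $C\subseteq U$, some cell $e'$ agrees with $e$ on $aB$ and satisfies $C\subseteq e'(B^\circ)$.** Put $C'\triangleq C\cup e(B)$, and take a cell $g$ with $C'\subseteq g(B^\circ)$. Let $q\triangleq g^{-1}(e(0))$. Precomposing $g$ with the semialgebraic homeomorphism $x\mapsto x+(1-\|x\|)q$ of $B$, we may assume $g(0)=e(0)$. By invariance of domain, $e(B^\circ)$ is open. We can thus choose $0<\delta<\gamma<1$ with $g(\delta B)\subseteq e(B^\circ)$ and $C'\subseteq g(\gamma B)$.

An increasing PL bijection of $[0,1]$ acts on $B$ by changing radii. Transport this action by a cell, and extend it by the identity outside the cell's image. The result is a subanalytic homeomorphism of $\mathbb{R}^d$ preserving $U$, which we call *radial* for that cell. Choose:

- $r$, radial for $g$, fixing $g(\frac\delta2B)$ pointwise and mapping $g(\delta B)$ onto $g(\gamma B)$;
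- $s$, radial for $e$, mapping $e(aB)$ into the neighbourhood $g(\frac\delta2B)$ of $e(0)$.

The cell $e'\triangleq s^{-1}\circ r\circ s\circ e$ agrees with $e$ on $aB$. Since $s$ preserves both $e(B^\circ)$ and $C'$,

$$
e'(B^\circ)=s^{-1}\big(r(e(B^\circ))\big)\supseteq s^{-1}(C')=C'\supseteq C.
$$

**Step 3: Exhausting $U$.** Let $C_1\subseteq C_2\subseteq\cdots$ be compact sets with union $U$. Steps 1 and 2 inductively give cells $e_n$ and numbers $a_n\uparrow1$, with $a_n<1$, such that $C_n\subseteq e_n(a_nB)$ and $e_{n+1}=e_n$ on $a_nB$.

The restrictions $e_n|_{a_nB}$ combine into a continuous bijection $B^\circ\to U$, which is a homeomorphism by invariance of domain. It agrees with a cell near each point, so its graph is locally subanalytic. Precompose with $x\mapsto x/(1+\|x\|)$ and apply result 2. $\blacksquare$

*Proof of Theorem 2(b).* If $\Phi_{\star:4}$ were universal, the hypothesis of Lemma 8 would hold for $d=4$. By result 3, every open subset of $\mathbb{R}^4$ homeomorphic to $\mathbb{R}^4$ would then be diffeomorphic to it. This contradicts result 4. $\blacksquare$

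### 5.4 Proof of Theorem 3

A rotation about a distant centre looks locally like a shear.

**Lemma 9 (Shears).** *Let $G$ be as in Section 5.1 and contain every centred layer with $\alpha=0$. Then $h(u^\top x)\,w\in T(G)$ for every $h\in C(\mathbb{R},\mathbb{R})$, every unit vector $u$, and every $w\perp u$.*

*Proof.* Let $S\triangleq wu^\top-uw^\top$, $\theta\in\mathbb{R}$, and $R>0$. Consider the layer with $\alpha=0$, $p=b=c=-Ru$, and

$$
M(z)=\frac{t}{2R^2}\,(z-R^2-2R\theta)_+\,S .
$$

Differentiating at $t=0$ gives

$$
\Big(u^\top x-\theta+\frac{\|x\|^2}{2R}\Big)_+\Big(w+\frac{Sx}{R}\Big)\in T(G).
$$

Letting $R\to\infty$, and doing the same for $-w$, we get $\pm(u^\top x-\theta)_+w\in T(G)$. Now apply Lemma 5 and Fact A with the hat function $k(s)=(s+1)_+-2s_++(s-1)_+$. $\blacksquare$

*Proof of Theorem 3.* For $\alpha>-1$ we have $\sigma_\alpha'\ge\min\{1,1+\alpha\}>0$. Together with Section 5.3.1, this gives $\Psi_d\subseteq\mathscr{H}(\mathbb{R}^d)$.

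The set $G\triangleq\overline{\Psi_d}$ is closed under composition and contains all translations and rotations. Since $\sigma_{\pm t}\bullet x=x\pm tx+o(t)$, we have $\pm\mathrm{id}\in T(G)$. Lemma 6, applied to $f_t(x)=e^{\kappa t}x$ for $\kappa\in\mathbb{R}$, shows that $G$ also contains all positive dilations.

Fix $Q\in SO(d)$, $a\in\mathbb{R}^d$, and $\lambda>0$. For $0<t<1$, conjugate $\sigma_{\pm t}\bullet$ by the similarity $x\mapsto(\lambda/t)Q^\top(x-a)$. This shows that $G$ contains

$$
x\mapsto x\pm\frac t\lambda V_a(x),\qquad V_a(x)\triangleq Q\tanh\bullet\big(\lambda Q^\top(x-a)\big).
$$

Hence $\pm V_a\in T(G)$. If $u$ is the first column of $Q$ and $\theta\in\mathbb{R}$, then

$$
V_{\theta u}(x)-V_{(\theta+1/\lambda)u}(x)=k\big(\lambda(u^\top x-\theta)\big)\,u,\qquad k(s)\triangleq\tanh s-\tanh(s-1).
$$

This $k$ is positive and integrable. By Fact A and Lemma 5, $h(u^\top x)u\in T(G)$ for every continuous $h$. For $d\ge2$ the unit vector $u$ is arbitrary, and for $d=1$ the choice $u=1$ suffices.

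Adding the fields of Lemma 9, we find that $T(G)$ contains $e^{\xi^\top x}w$ for all $\xi,w\in\mathbb{R}^d$. These fields have dense span by the Stone–Weierstrass theorem. Lemmas 5 and 7 give $\operatorname{Diff}^+(\mathbb{R}^d)\subseteq G$, and Fact B gives universality for $d\ne4$. For $d=4$, the proof of Theorem 2(b) applies unchanged to $\Psi_4$. $\blacksquare$

### 5.5 Proof of Corollary 4

By the Weierstrass theorem, we may assume that $f$ is a polynomial map. Let $G\subseteq\mathscr{H}(\mathbb{R}^{d+D})$ consist of the centred networks all of whose layers have $\alpha=0$.

By Lemma 9, $T(G)$ contains the fields $(x,y)\mapsto(0,e^{\xi^\top x}w)$ for $\xi\in\mathbb{R}^d$ and $w\in\mathbb{R}^D$. By Lemma 5 and the Stone–Weierstrass theorem, it also contains $(x,y)\mapsto(0,f(x)-Wx)$. This field is the velocity of the smooth isotopy

$$
F_t(x,y)\triangleq\big(x,\ y+t(f(x)-Wx)\big),
$$

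whose endpoint is the shear used by KH. Lemma 6 gives $F_1\in\overline G$. Since $PF_1(x,Wx)=f(x)$ and $P$ is $1$-Lipschitz, it suffices to choose $g\in G$ within $\epsilon$ of $F_1$ on the compact set $\{(x,Wx):x\in K\}$. $\blacksquare$
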